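# Complete Triples Help: Sharp Minimax Rates for Self-Supervised Regression under Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2022) find reconstruction-based self-supervised learning (SSL) to be minimax optimal in several models. In their rates, a complete triple $(x_1,x_2,y)$ counts as one labeled record plus one unlabeled pair. They leave out regression under conditional independence, and we show that neither conclusion carries over to it.

We take the noise law to be known, the design to be arbitrary, and the law of the second view given the response to be unknown. With $d_1$ covariates, $n$ labels of which $n_1$ lie in triples, and enough unlabeled pairs, the minimax risk is of order $(d_1\wedge D)/n$. We determine $D$ up to constants for Gaussian, logistic and exponential-power noise. For Laplace noise, $D=n^{1/5}\wedge(n/n_1)^{1/4}$. Every pretext–downstream algorithm is limited to the rate with $n_1=0$, and is therefore suboptimal for every regular additive noise. Keeping $x_2$ linked to $y$ gains a factor of at most order $n^{1/4}$, and this exponent is sharp.

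## 1 Introduction

Reconstruction-based SSL learns to predict a second view $X_2$ from the input $X_1$, and then predicts the response $Y$ from the learned representation. Lee et al. (2021) explained its benefit through conditional independence (CI) of the two views given $Y$. Xing, Song and Cheng (2022), henceforth XSC, asked whether it extracts all the information in the data. They answered yes for classification with or without CI, and for linear regression without CI.

XSC set the fourth case, regression with CI, aside because in their Gaussian model CI forces the noise to vanish (their Example 4). That implication needs the noise to be independent of $X_2$. When $X_2$ is a noisy measurement of $Y$, CI holds at every noise level. This paper solves that case, and measures how far the algorithm can be improved there.

**Model Setup** We keep the four independent samples of XSC:

- Labeled data: $S_1$ has $n_1$ triples $(x_1,x_2,y)$, and $S_2$ has $n_2$ records $(x_1,y)$.
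- Unlabeled data: $S_3$ has $n_3$ pairs $(x_1,x_2)$, and $S_4$ has $n_4$ inputs $x_1$.

Write $n=n_1+n_2\ge1$ and $N=n_1+n_2+n_3$. The target is $f(x)=\mathbb E[Y\mid X_1=x]$. For instance, $x_1$ may encode the district of a household, $y$ its log income, and $x_2$ a roof score read from a satellite image. A survey with addresses gives $S_1$, an anonymous survey gives $S_2$, and the images give $S_3$.

**Definition 1.** CI holds if $X_1$ and $X_2$ are independent given $Y$.

The pretext task pools the pairs in $S_1$ and $S_3$, and the downstream task reads only $(x_1,y)$. Neither stage uses which $x_2$ came with which $y$.

**Definition 2.** An estimator is *unlinked* if it ignores the $x_2$ entries of $S_1$, or if it uses the $x_2$ entries of the data only through the unordered collection of pairs $(x_1,x_2)$ in $S_1\cup S_3$.

This class allows any pretext loss on the pooled pairs, any architecture, nonlinear heads, fine-tuning, and the pseudolabel step of XSC.

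**Contributions** First, we prove a lower bound for general noise families. Besides the term $d_1/N$ that XSC obtain under CI, it has a label term that no amount of unlabeled data removes. For unlinked estimators it holds as if there were no triples.

Second, we give an estimator that matches the bound, without logarithmic loss, for every noise law in Table 1. The minimax risk is of order
$$\Big(1\wedge\frac{d_1}{N}\Big)+\frac{d_1\wedge D(n,n_1)}{n}.\tag{1}$$

| Response | $D(n,n_1)$ |
|---|---|
| finitely many values | $1$ |
| Gaussian noise, density $\propto e^{-y^2}$ | $L/\log L$ |
| standard logistic noise | $L$ |
| noise density $\propto e^{-\lvert y\rvert^p}$, $\frac12<p<2$ | $n^{1/(2p+3)}\wedge(n/n_1)^{1/(2p+2)}$ |

*Table 1: The number of parameters that must be learned from labels. Here $L=\log(16+n/(1+n_1))$ and $n/0=\infty$.*

Finally, we find the exponent of the largest possible gap between linked and unlinked estimators, and extend the rates to nonparametric $f$.

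## 2 Related Works

**Self-Supervised Learning** CI between two views goes back to Blum and Mitchell (1998). The main guarantees of Lee et al. (2021) under exact CI concern finitely many labels or jointly Gaussian variables. In both cases the pretext task leaves a finite-dimensional problem for the labels. The rates of XSC, the closest work, involve only $n_1+n_2$ and $n_1+n_3$.

**Surrogate Outcomes** Validation samples that link a surrogate to the outcome are classical (Pepe, 1992; Kallus and Mao, 2020). Rambachan et al. (2024) estimate treatment effects from a proxy generated by the outcome. For prediction, Xia and Wainwright (2024) bound the error of pseudolabels fitted on triples. Su et al. (2026) give minimax bounds under smoothness conditions on the regression and calibration functions. These two papers have no sample $S_2$. We assume no smoothness of the second view as a function of $Y$, and our exponents come from the noise law alone.

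**Transfer Learning and Minimax Lower Bounds** Du et al. (2017) and Reeve et al. (2021) relate source and target regression functions by a transformation. Zhou and Yang (2025) show that under covariate shift two samples can give a faster rate than either gives alone. Our mixed rate is an effect of this kind with a different cause. The split between rough and smooth noise recalls deconvolution (Fan, 1991), but here smoother noise makes the problem easier. To our knowledge, the last three rows of Table 1 and the lower bound for unlinked estimators are new.

## 3 Minimax Lower Bound

Let $\{q_t:t\in[-1,1]\}$ be known positive densities, with respect to Lebesgue measure on $\mathbb R$ or counting measure on a finite subset of $\mathbb R$. Additive noise means $q_t(y)=q(y-t)$ for a positive continuous density $q$. Define
$$(Tv)(t)=\int v(y)q_t(y)\,dy .$$
A function $H$ has *slope at least* $\kappa$ if $H(t)-H(s)\ge\kappa(t-s)$ for $-1\le s\le t\le 1$.

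**Assumption 1.** The noise family satisfies:

1. $q_t$ has mean $t$, and its second moment is bounded in $t$.
2. There is a weight $w$ with $w\ge q_s/q_t^2$ for all $s,t$, and a constant $\Lambda\ge1$, such that $\|q_t\|_w<\infty$ and $\|q_s-q_t\|_w\le\Lambda|s-t|$. Here $\|h\|_w^2=\int h^2w\,dy$.
3. For some $\kappa>0$ and some $m_0$ with $|m_0|\le\frac12$, the function $Tm_0$ has slope at least $2\kappa$.

Condition 2 is a weighted form of finite Fisher information, and Lemma 4 verifies it for the densities in Table 1. Condition 3 holds for all small $\kappa$: take $m_0=\frac12\operatorname{sgn}$ for additive noise, and a multiple of $y$ for a finite label set.

Let $\mathcal X$ be the unit $\ell_1$ ball of $\mathbb R^{d_1}$, and let $\mathcal F=\{x\mapsto\theta^\top x:\|\theta\|_\infty\le1\}$.

**Assumption 2.** The family $\mathcal P$ consists of all laws such that:

1. $X_1\in\mathcal X$, and $Y$ has density $q_{f(x)}$ given $X_1=x$, for some $f\in\mathcal F$.
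2. CI holds and $X_2\in[-1,1]$.
3. With $m(y)=\mathbb E[X_2\mid Y=y]$, the function $H=Tm$ has slope at least $\kappa$.

By CI, the ideal representation is $\mathbb E[X_2\mid X_1=x]=H(f(x))$. Condition 3 says that it determines $f(x)$ stably, so the pretext task is informative.

The excess squared-error risk of $\hat f$ is $\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L^2$ norm under the law of $X_1$. Put
$$\mathfrak M=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2 ,$$
and let $\mathfrak M_{\rm u}$ be the same infimum over unlinked estimators. Constants $c,C$, and those hidden in $\asymp$, depend only on the quantities in Assumption 1.

The lower bound uses a shattering scale in the sense of Kearns and Schapire (1994).

**Definition 3.** Call $\gamma\ge0$ *feasible* for $J$ if there are $t_1,\dots,t_J\in[-\frac12,\frac12]$ with the following property: for every $\tau\in\{\pm1\}^J$, some $v_\tau$ with $|v_\tau|\le1$ has $Tv_\tau(t_j)=\gamma\tau_j$ for all $j$. Let $\gamma_J$ be the supremum of the feasible values.

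Note that $\gamma_J\le\gamma_1=1$.

**Theorem 1.** *Under Assumptions 1 and 2, for all sample sizes and all $1\le J\le d_1$,*
$$\mathfrak M\ge c\Big(1\wedge\frac{d_1}N\Big)+c\Big(\frac Jn\wedge\frac{J\gamma_J^2}{J+n_1}\Big).$$
*If $n_3\ge800n_1$, then also*
$$\mathfrak M_{\rm u}\ge c\Big(1\wedge\frac{d_1}N\Big)+c\Big(\frac Jn\wedge\gamma_J^2\Big).$$

The proof is in Appendix B. It perturbs $m$ by a function of size $a$ and moves $f$ so that the law of $(X_1,X_2)$ is exactly unchanged. A labeled record then sees a change of size only $a\gamma_J$, while a triple sees a change of size up to $a$. Pooling the pairs erases this advantage.

**Remark 1.** The hard design is uniform on standard basis vectors and may be revealed to the learner. Attack balls of radius $\epsilon<\frac12$ around these points are disjoint in both $\ell_2$ and $\ell_\infty$. The optimal adversarial squared-error risk over all predictors therefore equals the optimal clean risk. Since attacks cannot lower a predictor's risk, Theorem 1 also bounds the excess adversarial risk.

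**Remark 2.** The freedom of the design matters. For isotropic Gaussian inputs, $\mathbb E[X_1X_2]$ is parallel to $\theta$ (Brillinger, 1982), and only a scale remains to be learned. Theorem 5 of XSC assumes such inputs, and their Theorem 2 concerns misclassification risk. Neither conflicts with Theorem 1.

## 4 Convergence Upper Bound

### 4.1 An Estimator That Uses the Triples

The upper bound uses the Kolmogorov width of the noise family,
$$\rho_J=\inf_{V\subset L^2(w),\ \dim V\le J}\ \sup_{t}\ \inf_{\psi\in V}\|q_t-\psi\|_w .$$

Fix a finite-dimensional subspace $V$ with orthogonal projection $\Pi$. Put $r_t=q_t-\Pi q_t$ and $\rho=\sup_t\|r_t\|_w$. Let $U=\{t\mapsto\langle q_t,\psi\rangle_w:\psi\in V\}$. Then
$$H=u^*+G,\qquad u^*\in U,\qquad G(t)=\int m\,r_t\,dy .\tag{2}$$
We learn $u^*$ from the labels and $G$ from the triples. The second task needs importance weights that depend on $f$, so we iterate.

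---
**Algorithm 1: Linked SSL**

**Input:** $J$, the subspace $V$, and the number of rounds $K$. Start from any $g\in\mathcal F$. In each round, on fresh data:

1. *Triples.* If $n_1>J$, let $\hat G(t)$ be the average of $x_2\,r_t(y)/q_{g(x_1)}(y)$ over the triples, clipped to $[-\rho,\rho]$, and set $\mathcal U=\{\hat G+u:u\in U,\ \|u\|_\infty\le2\}$. If $n_1\le J$, set $\mathcal U=\{Tv:|v|\le1\}$.
2. *Labels.* Create records $(x_1,z)$ by independent fair coin flips. On heads, take an unlabeled pair and set $z=2x_2$. On tails, take a labeled record and set $z=-2\Lambda(y-g(x_1))$. Let $\hat u$ minimize $\sum(z-u(g(x_1)))^2$ over $u\in\mathcal U$.
3. *Pairs.* Give further unlabeled pairs the pseudolabel $\hat y=g(x_1)+\{x_2-\hat u(g(x_1))\}/\Lambda$. Replace $g$ by the least-squares fit to these pseudolabels over $\mathcal F$.

**Output:** the final $g$.

---

Appendix C specifies $V$, $K$ and the division of the data. When $n_3<n$ we simply run least squares on the labeled data. Alternating between a link and an index is the idea of the Isotron (Kalai and Sastry, 2009). Here the pairs cannot identify the link, and Steps 1 and 2 supply it.

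**Theorem 2.** *Let Assumptions 1 and 2 hold, with two relaxations. The function $f:\mathcal X\to[-1,1]$ may be any measurable function on any space $\mathcal X$. The class $\mathcal F$ may be any convex, sup-norm compact set of functions $\mathcal X\to[-1,1]$ spanning at most $d_1$ dimensions. Then for every $J\ge1$ the estimator above satisfies*
$$\mathbb E\|\hat f-f\|^2\le C\Big(\inf_{g\in\mathcal F}\|g-f\|^2+\frac{d_1}N+\frac Jn+\frac{\rho_J^2}{J+n_1}\Big).$$

The bound needs no condition on the law of $X_1$, and none relating $d_1$ to the sample sizes.

### 4.2 Sharp Rates

**Theorem 3.** *Under Assumptions 1 and 2, for each row of Table 1 and all $d_1,n_1,\dots,n_4$, the risk $\mathfrak M$ is of order (1). If $n_3\ge800n_1$, then $\mathfrak M_{\rm u}$ is of order (1) with $D(n,0)$ in place of $D(n,n_1)$.*

**Example 1 (Laplace noise).** Let $p=1$, $d_1=\lceil n^{1/5}\rceil$ and $n_3=800d_1n$. Then
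$$\mathfrak M\asymp n^{-4/5}\wedge n_1^{-1/4}n^{-3/4},\qquad \mathfrak M_{\rm u}\asymp n^{-4/5}\asymp d_1/n .$$

If $n_1=n_2$, these sizes obey XSC's dimension condition $(d_1+d_2)\log n_i=o(n_i^{1/3})$, with $d_2=1$. Yet no unlinked estimator improves on the rate of supervised least squares, while Algorithm 1 attains $1/n$.

If $n_1\asymp\sqrt n$, the risk is $n^{-7/8}$. It becomes $n^{-1/2}$ without $S_2$ and $n^{-4/5}$ without $S_1$. The two labeled samples together are thus polynomially better than either alone.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(I) Suppose the noise is additive, $n_1\asymp n\to\infty$, $d_1\to\infty$ and $n_3\ge800d_1n$. Then $\mathfrak M\asymp1/n$ and $\mathfrak M_{\rm u}/\mathfrak M\to\infty$.*

*(II) For every noise family and all sample sizes, $\mathfrak M_{\rm u}\le Cn^{1/4}\,\mathfrak M$. No smaller exponent works for all noise families.*

## 5 Additional Discussions

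### 5.1 Nonparametric Regression

XSC ask what happens when no parametric form is available. For regression, only the first term of the rate changes, and the cap at $d_1$ disappears.

**Proposition 1.** *In Assumption 2, take $\mathcal X=[-1,1]^d$ and let $\mathcal F$ be the set of 1-Lipschitz functions into $[-1,1]$. For each row of Table 1,*
$$\mathfrak M\asymp N^{-2/(2+d)}+D(n,n_1)/n .$$
*If $n_3\ge800n_1$, the same holds for $\mathfrak M_{\rm u}$ with $D(n,0)$. The constants may depend on $d$.*

### 5.2 A Vector-Valued Second View

Suppose $X_2$ lies in the unit ball of $\mathbb R^{d_2}$, and the slope condition holds for $b^\top X_2$ with an unknown unit vector $b$. By Lemma 1, some point of a $\kappa/(2\Lambda)$-net of the sphere gives slope at least $\kappa/2$. Run the estimator for each net point on half of each sample. Then fit the convex hull of the outputs by least squares on the remaining labels. By Lemma 3 this adds $C(d_2)/n$ to the risk, so the rates for $\mathfrak M$ persist for fixed $d_2$.

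## 6 Conclusion

For a continuous response, CI leaves an unknown link function to be learned from labels. Its cost is set by the smoothness of the noise and by the share of labels that lie in complete triples. Pretext–downstream training forgoes the second benefit and can lose a polynomial factor.

Our upper bound uses the noise law, and we do not know whether the mixed rates survive when it is unknown. Sharp constants and a growing $d_2$ also remain open.

# Appendix

Section A contains four lemmas. Section B proves the lower bound. Section C proves the results of Sections 4 and 5.

## A Lemmas

**Lemma 1.** *We have $\int w^{-1}\le1$ and $\int|h|\le\|h\|_w$. If $|v|\le1$, then $Tv$ is $\Lambda$-Lipschitz. Also, $\mathrm{KL}(q_s\,\|\,q_t)\le\Lambda^2(s-t)^2$.*

*Proof.* Taking $s=t$ in Assumption 1(2) gives $w\ge1/q_t$, so $\int w^{-1}\le1$. Cauchy–Schwarz gives the second claim, and $h=q_s-q_t$ gives the third. Finally, $\mathrm{KL}(q_s\|q_t)\le\int(q_s-q_t)^2/q_t\le\|q_s-q_t\|_w^2$. ∎

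The next lemma is a standard form of Fano's method. Write $d_H$ for Hamming distance.

**Lemma 2.** *Let $P_\tau$, $\tau\in\{\pm1\}^J$, be laws of the observations, with targets satisfying $\|f_\tau-f_{\tau'}\|^2\ge\delta^2d_H(\tau,\tau')/J$ in a common norm. Suppose some $Q$ has $\mathrm{KL}(P_\tau\|Q)\le J/400$ for all $\tau$. Then every estimator has $\max_\tau\mathbb E_\tau\|\hat f-f_\tau\|^2\ge\delta^2/64$.*

*Proof.* Let $J\ge32$. There are at least $2^{J/8}$ sign vectors at pairwise distance at least $J/8$ (Tsybakov, 2009, Lemma 2.9). By Fano's inequality, any test among them errs with average probability at least
$$1-\frac{J/400+\log2}{(J/8)\log2}>\frac12 .$$
An error of the nearest-target test implies $\|\hat f-f_\tau\|^2\ge\delta^2/32$.

Let $J<32$. Pinsker's inequality gives $\mathrm{TV}(P_\tau,Q)\le0.2$, so $\mathrm{TV}(P_\tau,P_{-\tau})\le0.4$. The two-point bound gives risk at least $0.3(\delta/2)^2$. ∎

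The proof of the next lemma follows the offset method of Liang et al. (2015).

**Lemma 3.** *Let $\mathcal G$ be a convex, sup-norm compact class of functions bounded by $B$. Suppose every difference of two members has the form $u(x)+\langle v,r(x)\rangle$, where:*

- *$u$ lies in a fixed space of dimension at most $J$, with $J\ge1$;*
- *$r$ is a fixed Hilbert-valued map with $\|r(x)\|\le\rho$, and $\|v\|\le2$.*

*Let $\mathbb E[Z^2\mid X]\le B^2$. Let $\bar g$ be the $L^2$ projection of $\mathbb E[Z\mid X]$ onto $\mathcal G$, and let $\hat g$ be a least-squares fit over $\mathcal G$ to $\ell\ge0$ independent copies of $(X,Z)$. Then*
$$\mathbb E\|\hat g-\bar g\|^2\le C_B\Big(\frac J{\ell+1}+\frac{\rho^2}J\Big).$$

*Proof.* The case $\ell=0$ follows from boundedness. Otherwise let $P$ and $P_\ell$ be the population and empirical means. Put $\xi=Z-\bar g(X)$ and $\hat h=\hat g-\bar g$. First-order optimality gives $P\xi\hat h\le0$ and $P_\ell\hat h^2\le P_\ell\xi\hat h$. Hence $P\hat h^2\le(P_\ell-P)(\xi\hat h-\hat h^2)$. Doubling this and subtracting $P\hat h^2$ gives
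$$P\hat h^2\le\sup_{h\in\mathcal G-\bar g}\Big\{(P_\ell-P)\big(2\xi h-\tfrac32h^2\big)-\tfrac12(P_\ell+P)h^2\Big\}.$$

We symmetrize with independent signs $\sigma_i$ and apply the following contraction inequality (Meir and Zhang, 2003). If $\varphi_i$ is $b_i$-Lipschitz, then for any offset $A$,
$$\mathbb E_\sigma\sup_h\Big\{A(h)+\sum_i\sigma_i\varphi_i(h(X_i))\Big\}\le\mathbb E_\sigma\sup_h\Big\{A(h)+\sum_i\sigma_ib_ih(X_i)\Big\}.$$
Here $b_i=2|\xi_i|+6B$. With $\zeta=(\sigma_ib_i)_i$ and $\mathbf h=(h(X_i))_i$, we obtain
$$\mathbb E P\hat h^2\le\frac2\ell\,\mathbb E\sup_h\big\{\zeta^\top\mathbf h-\tfrac12|\mathbf h|^2\big\}.$$

Let $\Pi_\ell$ project $\mathbb R^\ell$ onto the space of vectors $(u(X_i))_i$, and put $\zeta'=\zeta-\Pi_\ell\zeta$. The supremum is at most
$$\tfrac12|\Pi_\ell\zeta|^2+2\Big\|\sum_i\zeta_i'\,r(X_i)\Big\|.$$
Given the $X_i$, both $\zeta$ and $\zeta'$ are centered with covariance at most $C_BI$. So this expression has mean at most $C_B(J+\rho\sqrt\ell)$. Finally, $2\rho/\sqrt\ell\le J/\ell+\rho^2/J$. ∎

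**Lemma 4.** *The additive families in Table 1 satisfy Assumption 1. For all $J\ge1$:*

*(a) if $q\propto e^{-|y|^p}$ with $\frac12<p<2$, then $\rho_J^2\le CJ^{-2p-1}$ and $\gamma_J\ge cJ^{-p-1}$;*

*(b) if $q$ is logistic, then $\rho_J\le C2^{-J}$ and $\gamma_J\ge e^{-CJ}$;*

*(c) if $q\propto e^{-y^2}$, then $\rho_J^2\le C^J/J!$ and $\gamma_J\ge e^{-CJ\log(2J)}$.*

*Proof.* **Part 1: the assumption.** Only condition 2 needs checking. For $\frac12<p\le2$, the weight $w(y)=Ce^{1.5|y|^p}$ dominates $q_s/q_t^2$. For $z\ne0$ and $1\le k\le4$,
$$|q^{(k)}(z)|\le C|z|^{p-k}e^{-0.9|z|^p}.\tag{3}$$
Thus $\sup_{|t|\le1}\|q'(\cdot-t)\|_w^2\le C\int|z|^{2p-2}e^{-0.2|z|^p}dz<\infty$. Integrating in $t$ gives the Lipschitz bound. For the logistic density $q(y)=1/(4\cosh^2(y/2))$, use $w=Ce^{1.5|y|}$ and $|q'|\le q\asymp e^{-|y|}$.

**Part 2: widths.** (a) Split $[-1,1]$ into $k$ intervals of length $h=2/k$. For $t$ in the interval with center $s$, approximate $q(y-t)$ in two pieces.

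- On $|y-s|\le h$, use the constant $q(0)$. The error is at most $Ch^p$, and $w$ is bounded there.
- On $|y-s|>h$, use the quadratic Taylor polynomial in $t$ at $s$. Every $t'$ in the interval has $|y-t'|\ge|y-s|/2$. By (3), the squared error times $w(y)$ is at most $Ch^6|y-s|^{2p-6}$.

The approximants lie in a space of dimension at most $4k$. Their squared error is at most
$$Ch^{2p+1}+Ch^6\int_h^\infty z^{2p-6}dz\le Ch^{2p+1}.$$
Take $k=\lfloor J/4\rfloor$. The cases $J<4$ only affect $C$.

(b) The map $t\mapsto q(y-t)$ is holomorphic near the disc $|t|\le2$, and is bounded there by $Ce^{-|y|}$. By Cauchy's estimates, its first $J$ Taylor terms at $0$ leave an error of at most $C2^{-J}e^{-|y|}$ for $|t|\le1$.

(c) Write $q_t(y)=q(y)e^{-t^2}e^{2ty}$ and keep $J$ terms of the series for $e^{2ty}$. The result lies in the span of $y^kq(y)$, $k<J$. Its squared error is at most
$$\frac{C4^J}{(J!)^2}\int y^{2J}e^{-y^2/2+4|y|}dy\le\frac{C^J}{J!}.$$

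**Part 3: interpolation.** Use the points $t_j=j/J-\frac12$.

(a) Let $\psi$ be the residual of $|u|^p$ after projection onto cubic polynomials in $L^2(-1,1)$. Scale it so that $|\psi|\le1$, and extend it by zero. Its moments of orders $0$ to $3$ vanish, and $\int\psi(u)|u|^pdu\neq0$.

Let $h=\eta/J$ for a constant $\eta\le\frac12$. The functions $\psi_j(y)=\psi((y-t_j)/h)$ have disjoint supports. Define
$$A_{ij}=T\psi_j(t_i)=h\int\psi(u)\,q(hu+t_j-t_i)\,du .$$
Since $q(z)=q(0)(1-|z|^p+O(|z|^{2p}))$, we have $|A_{jj}|\ge(c-C\eta^p)h^{p+1}$. For $i\ne j$, Taylor's theorem and (3) give
$$|A_{ij}|\le Ch^5(|i-j|/J)^{p-4}=C\eta^{4-p}h^{p+1}|i-j|^{p-4}.$$
The series $\sum_{k\ge1}k^{p-4}$ converges. So for small $\eta$, independent of $J$, each diagonal entry exceeds the absolute sum of the rest of its row by $ch^{p+1}$. Hence $\|A^{-1}\tau\|_\infty\le Ch^{-p-1}$. The function $v_\tau=\gamma\sum_j(A^{-1}\tau)_j\psi_j$ then shows that $\gamma=ch^{p+1}$ is feasible.

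(b) and (c). Let $\chi$ be the characteristic function of $q$, so that $T$ maps $e^{iuy}$ to $\chi(u)e^{iut}$. Fix $h\in(0,1]$ and put $z_j=e^{iht_j}$. Since $|z_j-z_l|\ge h|j-l|/(2J)$,
$$\prod_{l\ne j}|z_j-z_l|\ge\Big(\frac h{2J}\Big)^{J-1}(j-1)!\,(J-j)!\ge\Big(\frac h{4e}\Big)^{J-1}.$$
By Lagrange's formula, the polynomial $\sum_{k<J}a_kz^k$ with values $\tau_j$ at $z_j$ has $\sum|a_k|\le J(8e/h)^{J-1}$. The function $v(y)=\operatorname{Re}\sum_{k<J}a_ke^{ikhy}/\chi(kh)$ has $Tv(t_j)=\tau_j$. Therefore
$$\gamma_J\ge J^{-1}\Big(\frac h{8e}\Big)^{J-1}\min_{0\le k<J}|\chi(kh)|.$$
In (b), $\chi(u)=\pi u/\sinh(\pi u)\ge e^{-\pi|u|}$, and we take $h=1$. In (c), $\chi(u)=e^{-u^2/4}$, and we take $h=1/J$. ∎

## B Proofs for Section 3

*Proof of Theorem 1.* Throughout, $X_2\in\{\pm1\}$, so its conditional laws are determined by conditional means. Let $\mathbf e_j$ be the standard basis vectors. Within each construction the law of $X_1$ is fixed, so $S_4$ contributes no divergence. It suffices to prove each term separately.

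**Part 1: the term $1\wedge d_1/N$.** Let $X_1$ be uniform on $\mathbf e_1,\dots,\mathbf e_{d_1}$. Take $m=m_0$ and $\theta=\delta\tau$ for $\tau\in\{\pm1\}^{d_1}$, where $\delta^2=(1\wedge d_1/N)/(400\Lambda^2)$. Let $Q$ be the law of the data when $\theta=0$.

Each record in $S_1,S_2,S_3$ arises from $(X_1,Y)$ through a kernel that does not depend on $\theta$. By Lemma 1, the divergence to $Q$ is at most $N\Lambda^2\delta^2\le d_1/400$. Lemma 2 gives the claim.

**Part 2: hypotheses with a common law of $(X_1,X_2)$.** Assume $\gamma_J>0$. Fix a feasible $\gamma\ge\gamma_J/2$ with its points $t_j$ and functions $v_\tau$. Let $X_1$ be uniform on $\mathbf e_1,\dots,\mathbf e_J$, and set the unused coordinates of $\theta$ to zero. The reference model has $m=m_0$, $H_0=Tm_0$ and $\theta_j=t_j$.

Since $H_0$ is $\Lambda/2$-Lipschitz with slope at least $2\kappa$, we have $\kappa\le\Lambda/4$. For $0<a\le\kappa/(2\Lambda)$, put
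$$m_\tau=m_0+av_\tau,\qquad H_\tau=Tm_\tau .$$
Then $|m_\tau|\le1$, and $H_\tau$ is $\Lambda$-Lipschitz with slope at least $2\kappa-a\Lambda\ge\kappa$. Also $H_\tau(t_j)-H_0(t_j)=a\gamma\tau_j$ and $a\gamma\le\kappa/2$. So there is a unique $\theta_{\tau,j}\in[t_j-\frac12,t_j+\frac12]$ with $H_\tau(\theta_{\tau,j})=H_0(t_j)$, and
$$\frac{a\gamma}\Lambda\le\tau_j(t_j-\theta_{\tau,j})\le\frac{a\gamma}\kappa.\tag{4}$$

The model $(\theta_\tau,m_\tau)$ belongs to $\mathcal P$. It has $\mathbb E[X_2\mid X_1=\mathbf e_j]=H_0(t_j)$, so its law of $(X_1,X_2)$ is that of the reference model. By (4),
$$\|f_\tau-f_{\tau'}\|^2\ge(2a\gamma/\Lambda)^2\,d_H(\tau,\tau')/J .\tag{5}$$

**Part 3: all estimators.** We bound the divergence to the reference model. By (4) and Lemma 1, a record $(x_1,y)$ contributes at most $(\Lambda a\gamma/\kappa)^2$. The $x_2$ entry of a triple adds at most $\sup(m_\tau-m_0)^2/(1-m_0^2)\le2a^2$. The sample $S_3$ adds nothing.

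Let $c_1=\kappa^2/(2400\Lambda^2)$ and choose
$$a^2=c_1\Big(\frac J{n\gamma^2}\wedge\frac J{J+n_1}\Big).$$
Then $a\le\kappa/(2\Lambda)$, and the total divergence is at most $n(\Lambda a\gamma/\kappa)^2+2n_1a^2\le J/800$. Lemma 2 and (5) give $\mathfrak M\ge ca^2\gamma^2$, which is the second term.

**Part 4: unlinked estimators.** An estimator that ignores the $x_2$ entries of $S_1$ is covered by Part 3 with sample sizes $(0,n,n_3,n_4)$.

For the other kind, choose $a^2=c_1(J/(n\gamma^2)\wedge1)$. Such an estimator is a function of the list $\mathbf x$ of all inputs, the list $\mathbf y$ of all labels, and the counts $\mathbf B=(B_1,\dots,B_J)$. Here $B_j$ counts the pairs $(\mathbf e_j,+1)$ in $S_1\cup S_3$.

Let $k_j$ and $l_j$ count the inputs $\mathbf e_j$ in $S_1$ and $S_3$. Under every $\tau$, given $\mathbf x$, the $B_j$ are independent $\mathrm{Bin}(k_j+l_j,\pi_j)$ with $\pi_j=(1+H_0(t_j))/2$. Define $Q$ by drawing $(\mathbf x,\mathbf y)$ from the reference model, and then drawing $\mathbf B$ from this law independently of $\mathbf y$. For the law $P_\tau$ of $(\mathbf x,\mathbf y,\mathbf B)$, the chain rule gives
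$$\mathrm{KL}(P_\tau\|Q)\le n(\Lambda a\gamma/\kappa)^2+I_\tau(\mathbf B;\mathbf y\mid\mathbf x),$$
where $I_\tau$ is mutual information. The first term is at most $J/2400$.

Given $\mathbf x$, different cells $j$ are independent. Fix a cell and drop its index. Let $\beta_1,\dots,\beta_{k+l}$ be the indicators of $x_2=+1$, with the triples listed first. They are independent Bernoulli$(\pi)$ variables. The labels are independent of $B$ given $\beta_1,\dots,\beta_k$, so the cell contributes at most
$$I(\beta_1,\dots,\beta_k;B)=\sum_{i=1}^kI(\beta_i;\ \beta_i+\dots+\beta_{k+l}).$$
If $\Sigma$ is a sum of $r$ such bits that includes $\beta_i$, then $\mathbb P(\beta_i=1\mid\Sigma)=\Sigma/r$. Bounding KL by $\chi^2$ gives
$$I(\beta_i;\Sigma)\le\frac{\mathbb E(\Sigma/r-\pi)^2}{\pi(1-\pi)}=\frac1r .$$
The cell therefore contributes at most $k/(l+1)$.

The counts $k_j$ and $l_j$ are independent. Since $l_j\sim\mathrm{Bin}(n_3,1/J)$, we have $\mathbb E(l_j+1)^{-1}\le J/(n_3+1)$. Hence
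$$I_\tau(\mathbf B;\mathbf y\mid\mathbf x)\le\frac{Jn_1}{n_3+1}\le\frac J{800}.$$
Lemma 2 and (5) now give risk at least $ca^2\gamma^2\ge c(J/n\wedge\gamma_J^2)$. ∎

## C Proofs for Sections 4 and 5

*Proof of Theorem 2.* Write $\alpha=\inf_{g\in\mathcal F}\|g-f\|$. The $L^2$ projection $\Pi_{\mathcal F}$ onto $\mathcal F$ is 1-Lipschitz, so every $h$ satisfies
$$\|\Pi_{\mathcal F}h-f\|\le\|h-f\|+\alpha.\tag{6}$$
If $n_3<n$, Lemma 3 with $\rho=0$ shows that labeled least squares has risk at most $C(\alpha^2+d_1/n)$, and $n\ge N/2$. So assume $n_3\ge n$, which gives $n_3\ge N/2$.

**Part 1: tuning.** Choose a space of dimension at most $J$ with $\rho^2\le\rho_J^2+1/n$. Add to it the densities $q_t$ for $t$ in a $\kappa/(2\Lambda^2)$-net of $[-1,1]$. The resulting $V$ has dimension at most $CJ$, and it also satisfies $\rho\le\kappa/(2\Lambda)$.

Put $\vartheta=1-\kappa/(2\Lambda)$, take $K\ge1$ with $\vartheta^K\le1/N$, and let $\lambda_k=(1-\vartheta)\vartheta^{K-k}/2$. Round $k$ receives:

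- $\lfloor\lambda_kn_1\rfloor$ triples for Step 1;
- $\lfloor\lambda_kn\rfloor$ other labeled records and as many unlabeled pairs for Step 2, where the $i$th coin chooses between the $i$th of each;
- $\lfloor\lambda_kn_3\rfloor$ other unlabeled pairs for Step 3.

Since $\sum\lambda_k\le\frac12$, all these batches can be disjoint. An empty average is zero, and a fit to an empty batch is any member of the class.

Let $f_k$ be the estimate after round $k$, and let $\Delta_k^2=\mathbb E\|f_k-f\|^2$. In Parts 2 to 4 we condition on the earlier rounds and write $g=f_{k-1}$.

**Part 2: the triples.** Suppose $n_1>J$. By CI, one summand of $\hat G(t)$ has mean $\mathbb E\int m\,r_t\,q_{f(X_1)}/q_{g(X_1)}\,dy$. Since $1/q_{g(X_1)}\le w$, its bias is at most
$$\mathbb E\int|r_t|\,|q_{f(X_1)}-q_{g(X_1)}|\,w\,dy\le\rho\Lambda\|f-g\|.$$
Its second moment is at most $\mathbb E\int r_t^2\,q_{f(X_1)}/q_{g(X_1)}^2\,dy\le\rho^2$. By Lemma 1, $|G|\le\rho$, so clipping cannot increase the error. These bounds hold for each $t$. Integrating over $t=g(x)$ gives, for an empty batch as well,
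$$\mathbb E\|(\hat G-G)\circ g\|^2\le\rho^2\Lambda^2\|f-g\|^2+\frac{2\rho^2}{\lambda_kn_1}.\tag{7}$$

In (2) we have $|u^*|\le1+\rho\le2$, so $\mathcal U$ contains $H+\hat G-G$. Differences of members of $\mathcal U$ lie in $U$. Thus, given $\hat G$, Lemma 3 applies to $\{u\circ g:u\in\mathcal U\}$ with no Hilbert part.

Now suppose $n_1\le J$. Then $H\in\mathcal U$, and we write $\hat G=G$ in the analysis. The class $\mathcal U$ is compact, because its members are $\Lambda$-Lipschitz and the unit ball of $L^\infty$ is weak-$*$ compact. Each member has the form
$$Tv(t)=\int v\,\Pi q_t\,dy+\langle v/w,r_t\rangle_w .$$
The first term lies in $U$, and $\|v/w\|_w\le1$ by Lemma 1. So Lemma 3 applies with the Hilbert part $x\mapsto r_{g(x)}$.

**Part 3: the labels.** The records of Step 2 are independent and identically distributed, with bounded conditional second moment. Their regression function is
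$$z^*=H\circ f-\Lambda(f-g).$$
All difference quotients of $H$ lie in $[\kappa,\Lambda]$. Hence, pointwise,
$$|H\circ g-z^*|=|\Lambda(f-g)-(H\circ f-H\circ g)|\le(\Lambda-\kappa)|f-g|.$$

Let $\bar u\circ g$ be the projection of $z^*$ onto $\{u\circ g:u\in\mathcal U\}$. Comparing $\bar u$ with $H+\hat G-G$ gives
$$\|\hat u\circ g-z^*\|\le(\Lambda-\kappa)\|f-g\|+\|(\hat G-G)\circ g\|+\|(\hat u-\bar u)\circ g\|.\tag{8}$$
By Lemma 3,
$$\mathbb E\|(\hat u-\bar u)\circ g\|^2\le C\Big(\frac J{\lambda_kn}+\frac{\rho^2}J\mathbf 1\{n_1\le J\}\Big).\tag{9}$$

**Part 4: the pairs.** The pseudolabels are bounded. Given $\hat u$, their regression function is $\tilde f=g+(H\circ f-\hat u\circ g)/\Lambda$, so
$$\tilde f-f=(z^*-\hat u\circ g)/\Lambda .\tag{10}$$
Lemma 3 gives $\mathbb E\|f_k-\Pi_{\mathcal F}\tilde f\|^2\le Cd_1/(\lambda_kN)$.

**Part 5: the recursion.** Let $\Xi^2=\alpha^2+d_1/N+J/n+\rho^2/(J+n_1)$. Combine the last bound with (6)–(10), using Minkowski's inequality over all the randomness. This yields
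$$\Delta_k\le\Big(1-\frac\kappa\Lambda+\rho\Big)\Delta_{k-1}+\frac{C\,\Xi}{\sqrt{\lambda_k}}\le\vartheta\Delta_{k-1}+\frac{C\,\Xi}{\sqrt{\lambda_k}}.$$
Since $\Delta_0\le2$,
$$\Delta_K\le2\vartheta^K+C\,\Xi\sum_{k=1}^K\vartheta^{(K-k)/2}\le C\,\Xi .$$
The theorem follows from $\rho^2\le\rho_J^2+1/n$. ∎

*Proof of Theorem 3.* Theorem 1 with $J=1$ always gives
$$\mathfrak M\ge c(1\wedge d_1/N)+c/n .\tag{11}$$
Also $\mathfrak M\le C(1\wedge d_1/n)$, by labeled least squares. It remains to show, for $D=D(n,n_1)$, that the last two terms in Theorem 2 can be made $O(D/n)$, and that the label term in Theorem 1 can be made at least $c(d_1\wedge D)/n$.

*Finitely many values.* If $Y$ takes $k$ values, then $\rho_k=0$. Take $J=k$ in Theorem 2, and use (11).

*The case $\frac12<p<2$.* Here $D\ge1$ and $n\le D^{2p+2}(D+n_1)\le2n$. For $J=\lceil D\rceil$, Lemma 4 gives
$$\frac{\rho_J^2}{J+n_1}\le\frac{CJ}{J^{2p+2}(J+n_1)}\le\frac{CJ}n .$$
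For $J=d_1\wedge\lfloor D\rfloor$, it gives
$$\frac{J\gamma_J^2}{J+n_1}\ge\frac{cJ}{J^{2p+2}(J+n_1)}\ge\frac{cJ}{2n}.$$

*Logistic and Gaussian noise.* Take $J=\lceil C'D\rceil$ with $C'$ large. Lemma 4 gives $\rho_J^2\le Ce^{-L}\le C(1+n_1)/n$. So $\rho_J^2/(J+n_1)\le C/n$, which proves the upper bound.

For the lower bound, let $c'>0$ be small. If $c'D<1$, use (11). Otherwise $e^L\ge32$, and we take $J=d_1\wedge\lfloor c'D\rfloor$. Lemma 4 gives
$$\gamma_J^2/J\ge e^{-L/2}\ge\frac1{e^L-16}=\frac{1+n_1}n .$$
Since $J+n_1\le J(1+n_1)$, we get $J\gamma_J^2/(J+n_1)\ge J/n$.

*Unlinked estimators.* Repeat these calculations with $n_1=0$ and the same $n$ and $N$. The lower bound comes from the second part of Theorem 1. The upper bound comes from Theorem 2 after erasing the $x_2$ entries of $S_1$. ∎

*Proof of Corollary 1.* (I) Theorem 2 with $J=1$ and (11) give $\mathfrak M\asymp1/n$.

Distinct translates of $q$ are linearly independent in $L^1$. Indeed, the Fourier transform of $q$ is nonzero near the origin, and distinct exponentials are independent on any interval. So $v\mapsto(Tv(t_j))_{j\le J}$ maps $L^\infty$ onto $\mathbb R^J$ for distinct $t_j$, and $\gamma_J>0$ for every $J$. Theorem 1 then gives $\liminf n\,\mathfrak M_{\rm u}\ge cJ$ for every $J$.

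(II) The densities $q_t$ at the midpoints of $J$ equal subintervals of $[-1,1]$ span a space showing $\rho_J\le\Lambda/J$. Erase the $x_2$ entries of $S_1$ and apply Theorem 2 with $J=\lceil n^{1/4}\rceil$. Together with the trivial bound on the risk, this gives $\mathfrak M_{\rm u}\le C(1\wedge d_1/N)+Cn^{-3/4}$. Comparing with (11) proves the inequality.

For sharpness, take $n_1=d_1=n$ and $n_3=800n^2$. Theorem 3 gives $\mathfrak M_{\rm u}/\mathfrak M\asymp n^{1/(2p+3)}$, and the exponent tends to $\frac14$ as $p\downarrow\frac12$. ∎

*Proof of Proposition 1.* Let $k=\lfloor N^{1/(2+d)}\rfloor$. For the upper bound, apply Theorem 2 to the $[-1,1]$-valued functions that are constant on each of $k^d$ equal cubes. The first two terms are $O(k^{-2}+k^d/N)=O(N^{-2/(2+d)})$. Choose $J$ as in the proof of Theorem 3.

For the lower bound, we move the design points in Appendix B. It suffices to check the Lipschitz condition on those points, since a 1-Lipschitz function on a subset extends to the cube and can then be clipped to $[-1,1]$.

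In Part 1, use a grid of $k^d$ points with spacing $1/k$. Then $\delta^2=k^d/(400\Lambda^2N)\asymp N^{-2/(2+d)}$, and $2\delta\le1/k$ as required.

In Parts 2 to 4, replace $\mathbf e_j$ by $(2t_j,0,\dots,0)$, which removes the restriction $J\le d_1$. For $i\neq j$, choosing a sign vector with different $i$th and $j$th entries in Definition 3 shows that $2\gamma\le\Lambda|t_i-t_j|$. By (4), every $\tau$ then satisfies
$$|\theta_{\tau,i}-\theta_{\tau,j}|\le|t_i-t_j|+2a\gamma/\kappa\le2|t_i-t_j|.$$
So every $f_\tau$ is 1-Lipschitz on the design. The choices of $J$ in the proof of Theorem 3 give the term $D/n$, for both classes of estimators. ∎
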